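# A TWO-STEP PROOF OF DANIEL'S PERTURBATION THEOREM FOR LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a consistent system of linear equalities and inequalities, with solution set $S$, be perturbed by an amount $\varepsilon'$. Suppose that it stays consistent and that its explicit and implicit equalities keep their joint rank. Daniel proved that each $s$ in $S$ with $\varepsilon'(1+\|s\|)$ sufficiently small lies within $c\varepsilon'(1+\|s\|)$ of a perturbed solution. We construct that solution by one inward step and one linear correction, using no iteration, no theorem of the alternative, and no form of Hoffman's theorem. The same steps give Daniel's estimate between two perturbed sets when there are no implicit equalities.

## 1. Preliminaries

Let $S=\{x\mid Gx\le g,\ Dx=d\}$ be a nonempty subset of $\mathbb R^n$, and let $S'$ be defined by nearby data. The theorem of [Hoffman (1952)] bounds the distance from a point of $S'$ to $S$. The distance from a point of $S$ to $S'$ is harder to bound, because Hoffman's constant may blow up as the matrices vary. Theorem 4.2 of [Daniel (1973)] supplies such a bound under a rank hypothesis. Our purpose is to prove that theorem, with its hypotheses and conclusion unchanged, by elementary means.

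Daniel obtains a positive multiplier from Tucker's theorem of the alternative. He transfers it to the perturbed system through a row basis and estimates for pseudo-inverses. He then proves a solvability lemma and applies Hoffman's theorem infinitely often, producing a Cauchy sequence whose limit lies in $S'$. We replace all of this by two short lemmas. The first holds because a matrix has only finitely many sets of rows. The second follows from compactness of a unit sphere and a count of dimensions.

The later results known to us have different hypotheses or conclusions. The stability theory of [Robinson (1975)] concerns regular systems, so implicit and redundant equalities must be removed before it applies. Boundedness of Hoffman's constant under perturbation is studied in [Luo and Tseng (1994)]. A nonlinear counterpart of Daniel's rank hypothesis gives an error bound for a fixed system in [Andreani, et al. (2012)]. A related condition gives local error bounds uniform in a parameter in [Mehlitz and Minchenko (2020)], by an analysis of sequences of Lagrange multipliers. Under Daniel's hypotheses alone there need be no uniform error bound, as the example at the end of § 4 shows. Daniel returned to the subject in [Daniel (1975)]. We have not been able to consult that note, and we claim no priority for the supplementary results that follow our main proof.

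Several ingredients are borrowed. The splitting of the constraints in § 2 and the observation that opens the proof of Lemma 3.3 come from [Daniel (1973)]. So does the idea of matching the equality rows to their values at an arbitrary point of $S'$. Taking a maximum over finitely many strictly solvable sets of rows is a familiar way to bound Hoffman constants; see [Peña, et al. (2021)]. For a fixed homogeneous system, [Peña (2023)] treats the implicit equalities separately and restores the other inequalities along an interior direction. The simplification here comes from making the inward step first and then correcting with the *perturbed* matrix on a *fixed* subspace. The correction is then exact, and nothing remains to be iterated.

Throughout, $\|\cdot\|$ is the $\ell_\infty$-norm or the matrix norm it induces. Inequalities between vectors and the positive part $x^+$ are taken componentwise. We write $e$ for a vector of ones and $A_i$ for the $i$th row of $A$. Any block of constraints may be vacuous, in which case its norm is zero.

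Section 2 provides the inward step and § 3 the correction. They are combined in § 4.

## 2. On inward directions in $S$

Split $Gx\le g$ into the rows $Bx\le b$ that hold with equality throughout $S$ and the remaining rows $Ax\le a$. Each remaining row is strict at some point of $S$, and all of them are strict at the average of these points. We may therefore fix $\hat x$ and a number $\eta>0$ such that

$$
\begin{gathered}
S=\{x\mid Ax\le a,\ Bx\le b,\ Dx=d\},\qquad Bx=b\ \text{ for all }x\in S,\\
\hat x\in S,\qquad A\hat x\le a-2\eta e .
\end{gathered}
\tag{2.1}
$$

This is hypothesis (2.2) of [Daniel (1973)], and we assume it from now on. Put $N=\begin{pmatrix}B\\ D\end{pmatrix}$, so that $Ns=N\hat x$ for every $s$ in $S$.

The direction $\hat x-s$ points inward from $s$. Its length grows with $\|s\|$, however, and using it would put a second factor $1+\|s\|$ into the final estimate. The following lemma avoids this loss.

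**LEMMA 2.2.** *There is a constant $M$ such that, for every $u$ with $Nu=N\hat x$, some vector $v$ satisfies $\|v\|\le M$, $\|Av\|\le M$, and*

$$
Nv=0,\qquad A_iv\le-1\ \text{ for every } i \text{ with } A_iu\ge a_i-\eta .
\tag{2.3}
$$

*Proof.* The vector $v=(\hat x-u)/\eta$ satisfies (2.3). Condition (2.3) depends on $u$ only through the set $\{i\mid A_iu\ge a_i-\eta\}$. Keep one $v$ for each such set that occurs, and let $M$ bound $\|v\|$ and $\|Av\|$ for these finitely many vectors. ∎

## 3. Perturbations that preserve rank

Let $S'=\{x\mid A'x\le a',\ B'x\le b',\ D'x=d'\}$. Following Daniel, we measure the perturbation by

$$
\varepsilon'=\max\{\|A'-A\|,\ \|B'-B\|,\ \|D'-D\|,\ \|(a-a')^+\|,\ \|b'-b\|,\ \|d'-d\|\}.
\tag{3.1}
$$

Some restriction on the perturbation is needed. In the plane, the equations $x_2=0$ and $\alpha x_1+x_2=0$ define a line when $\alpha=0$ and a single point otherwise. Daniel's restriction is

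$$
\operatorname{rank}N'=\operatorname{rank}N,\qquad\text{where } N'=\begin{pmatrix}B'\\ D'\end{pmatrix}.
\tag{3.2}
$$

To use it, define

$$
\varphi(w)=\max\{\|(Bw)^+\|,\ \|Dw\|\},\qquad \varphi'(w)=\max\{\|(B'w)^+\|,\ \|D'w\|\}.
$$

**LEMMA 3.3.** *There is a constant $\kappa\ge1$, depending only on $B$ and $D$, with the following property. If (3.2) holds and $\|N'-N\|\le1/\kappa$, then for every $w$ there is a $y$ with*

$$
N'y=N'w,\qquad \|y\|\le\kappa\,\varphi'(w).
$$

*Proof.* If $\varphi(y)=0$, then $\hat x+ty\in S$ for small $t>0$. By (2.1) this forces $By=0$, and so $Ny=0$.

Fix a subspace $E$ complementary to the null space of $N$. We have just seen that $\varphi$ is positive on the unit sphere of $E$. By compactness and positive homogeneity, there is a $\kappa\ge1$ with $2\|y\|\le\kappa\varphi(y)$ on $E$. Since $|\varphi'(y)-\varphi(y)|\le\|(N'-N)y\|\le\|y\|/\kappa$, it follows that

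$$
\|y\|\le\kappa\,\varphi'(y)\qquad\text{for all } y\in E .
$$

In particular $N'$ is one-to-one on $E$. Because $\dim E=\operatorname{rank}N=\operatorname{rank}N'$, the image $N'E$ is the whole range of $N'$. Choose $y\in E$ with $N'y=N'w$. Then $\|y\|\le\kappa\varphi'(y)=\kappa\varphi'(w)$. ∎

## 4. The main results

From $\eta$, $M$ and $\kappa$, which depend only on the unperturbed system, we form

$$
K=2+2\kappa(\|A\|+1),\qquad c=KM+2\kappa,\qquad \varepsilon_0=\frac{\min\{1,\eta\}}{K(M+1)} .
\tag{4.1}
$$

Note that $\varepsilon'\le\varepsilon_0$ implies $\|N'-N\|\le1/\kappa$ and $\|A'\|\le\|A\|+1$.

**THEOREM 4.2** (Daniel). *Assume (2.1) and (3.2), and let $S'$ be nonempty. For every $s\in S$ with $\varepsilon'(1+\|s\|)\le\varepsilon_0$ there is an $s'\in S'$ with*

$$
\|s-s'\|\le c\,\varepsilon'(1+\|s\|).
$$

*Proof.* Write $\delta=\varepsilon'(1+\|s\|)$.

*The inward step.* Take $v$ from Lemma 2.2 with $u=s$, and put $x=s+K\delta v$. Then

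$$
Bx=b,\qquad Dx=d,\qquad Ax\le a-K\delta e .
\tag{4.3}
$$

For the rows with $A_is\ge a_i-\eta$, the last inequality follows from $A_is\le a_i$ and $A_iv\le-1$. For the other rows, $A_ix\le a_i-\eta+KM\delta\le a_i-K\delta$. Moreover $\|x-s\|\le KM\delta\le1$, so that $\varepsilon'(1+\|x\|)\le2\delta$.

*The correction.* Take any $z\in S'$. By (4.3),

$$
B'(z-x)\le(b'-b)+(B-B')x,\qquad D'(z-x)=(d'-d)+(D-D')x ,
$$

and hence $\varphi'(z-x)\le2\delta$. Lemma 3.3 gives a $y$ with $N'y=N'(z-x)$ and $\|y\|\le2\kappa\delta$. Put $s'=x+y$. Then $B's'=B'z\le b'$ and $D's'=D'z=d'$, while

$$
\begin{aligned}
A's'-a'&=(Ax-a)+\big[(a-a')+(A'-A)x\big]+A'y\\
&\le\big[-K+2+2\kappa(\|A\|+1)\big]\delta e=0 .
\end{aligned}
$$

Thus $s'\in S'$, and $\|s-s'\|\le KM\delta+2\kappa\delta=c\delta$. ∎

This finishes the proof of the main theorem. Daniel's companion result, his Theorem 4.16, compares two perturbed sets $S'$ and $S''$ when $B$ is vacuous. The same two steps prove it under a weaker assumption, namely that the implicit equalities remain equalities on $S'$. Denote the residual of a point $x$ in the perturbed system by

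$$
\rho(x)=\max\{\|(A'x-a')^+\|,\ \|(B'x-b')^+\|,\ \|D'x-d'\|\}.
$$

**THEOREM 4.4.** *Assume (2.1) and (3.2), and let $S'$ be nonempty. Suppose that $B'z=b'$ for all $z\in S'$, as is automatic when $B$ is vacuous. Put $\varepsilon_1=\varepsilon_0/(2+\|\hat x\|)$. Then*

$$
\operatorname{dist}(x,S')\le c\,\rho(x)\qquad\text{whenever }\ \varepsilon'(1+\|x\|)\le\varepsilon_1 .
$$

*In particular, let $S''$ be defined by any second perturbation, and let $\varepsilon$ be given by (3.1) with the data of $S''$ in place of those of $S$. Then every $s''\in S''$ with $\varepsilon'(1+\|s''\|)\le\varepsilon_1$ lies within $c\,\varepsilon(1+\|s''\|)$ of a point of $S'$.*

*Proof.* The second assertion follows from the first, because $\rho(s'')\le\varepsilon(1+\|s''\|)$. For the first, let $p$ be a point of $S'$ nearest to $x$, and let $I=\{i\mid A_i'p=a_i'\}$.

We begin by finding an inward direction for the rows in $I$. By Theorem 4.2, $S'$ has a point within $c\varepsilon_0\le1$ of $\hat x$. Hence $\|p\|\le2\|x\|+\|\hat x\|+1$, which gives $\varepsilon'(1+\|p\|)\le\varepsilon_0$. Since $p\in S'$, it follows that $\varphi(p-\hat x)\le\varepsilon_0$. Apply Lemma 3.3 to $w=p-\hat x$, with $N$ itself in the role of $N'$, and subtract the resulting vector from $p$. We obtain a point $u$ with $Nu=N\hat x$ and $\|u-p\|\le\kappa\varepsilon_0$. For $i\in I$,

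$$
A_iu\ge a_i-\varepsilon'(1+\|p\|)-\kappa\|A\|\varepsilon_0\ge a_i-K\varepsilon_0\ge a_i-\eta .
$$

Lemma 2.2 therefore gives a $v$ with $Nv=0$, $\|v\|\le M$, and $A_iv\le-1$ for all $i\in I$.

Now write $\rho=\rho(x)$ and $\tilde x=x+K\rho v$. We have $B'p=b'$, $D'p=d'$, $N'v=(N'-N)v$ and $KM\varepsilon'\le1$, so $\varphi'(\tilde x-p)\le2\rho$. Lemma 3.3 gives a $y$ with $\|y\|\le2\kappa\rho$ such that $q=\tilde x-y$ satisfies $N'q=N'p$. Then $\|x-q\|\le c\rho$, and for $i\in I$,

$$
\begin{aligned}
A_i'q-a_i'&=(A_i'x-a_i')+K\rho A_iv+K\rho(A_i'-A_i)v-A_i'y\\
&\le\big[1-K+1+2\kappa(\|A\|+1)\big]\rho=0 .
\end{aligned}
$$

The rows of $A'$ outside $I$ are strict at $p$. Consequently $(1-\lambda)p+\lambda q\in S'$ for some $\lambda\in(0,1)$. By the choice of $p$,

$$
\|x-p\|\le(1-\lambda)\|x-p\|+\lambda\|x-q\|,
$$

and so $\|x-p\|\le\|x-q\|\le c\rho$. ∎

Daniel suggested that the estimate between $S'$ and $S''$ should also hold for general $B$. The rank hypothesis is not enough for this. Consider in the plane

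$$
S(\alpha,r)=\{x\mid x_1\le r,\ -x_1\le0,\ x_2\le0,\ \alpha x_1-x_2\le0\}.
$$

For $S=S(0,0)=\{0\}$ all four rows belong to $B$, and the matrix has rank two for every $\alpha$. For $0<r<1$, take $S'=S(r^2,r)=\{0\}$ and $S''=S(0,r)$, so that $\varepsilon'=r$ and $\varepsilon=r^2$. The point $s''=(r,0)$ of $S''$ has residual $\rho(s'')=r^3$, yet its distance from $S'$ is $r$. Letting $r\to0$ shows that both conclusions of Theorem 4.4 can fail, whatever the constants, if the assumption $B'z=b'$ is dropped. Theorem 4.2 needs no such assumption.

## REFERENCES

[1] R. ANDREANI, G. HAESER, M. L. SCHUVERDT AND P. J. S. SILVA (2012), *Two new weak constraint qualifications and applications*, SIAM J. Optim., 22, pp. 1109–1135.

[2] J. W. DANIEL (1973), *On perturbations in systems of linear inequalities*, SIAM J. Numer. Anal., 10, pp. 299–307.

[3] ——— (1975), *Remarks on perturbations in linear inequalities*, SIAM J. Numer. Anal., 12, pp. 770–772.

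[4] A. J. HOFFMAN (1952), *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards, 49, pp. 263–265.

[5] Z.-Q. LUO AND P. TSENG (1994), *Perturbation analysis of a condition number for linear systems*, SIAM J. Matrix Anal. Appl., 15, pp. 636–660.

[6] P. MEHLITZ AND L. I. MINCHENKO (2020), *R-regularity of set-valued mappings under the relaxed constant positive linear dependence constraint qualification with applications to parametric and bilevel optimization*, arXiv:2005.06768.

[7] J. F. PEÑA (2023), *An easily computable upper bound on the Hoffman constant for homogeneous inequality systems*, arXiv:2302.02193.

[8] J. F. PEÑA, J. C. VERA AND L. F. ZULUAGA (2021), *New characterizations of Hoffman constants for systems of linear constraints*, Math. Program., 187, pp. 79–109.

[9] S. M. ROBINSON (1975), *Stability theory for systems of inequalities. Part I: Linear systems*, SIAM J. Numer. Anal., 12, pp. 754–769.
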